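\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\tr}{tr}

\title{Five neighbors make vector-feature point-cloud networks universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal rotation equivariant networks have so far relied on tensors of high order or on messages between all pairs of points. We show that for clouds of distinct points neither is needed. Networks with scalar and vector features, global pooling, and messages from $k$ nearest neighbors in feature space approximate all continuous equivariant functions, for every number $n$ of points, if and only if $k\geq5$. They separate any two non-congruent clouds with $O(\log n)$ layers and a constant number of channels, that is, with $O(n\log n)$ messages in place of $n^2$. If the neighbor term is removed, the least tensor order that gives universality is exactly $\lfloor n/2\rfloor$ for $n\geq14$.
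\end{abstract}

\section{Introduction}

A point cloud describes the same shape after its points are relabeled or moved rigidly, and many networks are built to be equivariant to both operations. The basic theoretical question about such networks is whether they are universal: does anything other than symmetry limit what they can approximate?

The first positive answers used representations of high order. Dym and Maron \cite{DM} proved that Tensor Field Networks are universal. Finkelshtein, Baskin, Maron and Dym \cite{FBMD} obtained the same guarantee for a simpler `semi-lifted' architecture, in which every point carries tensors and a layer has cost linear in the number $n$ of points. Both proofs express invariant polynomials, and the degree needed to separate clouds by polynomials is now known to be $\Theta(n^2)$ \cite{HDPD}.

The experiments of \cite{FBMD} pointed in a different direction. Their model was outperformed by VN-DGCNN \cite{VN}, which uses only vectors and, following \cite{DGCNN}, passes messages between nearest neighbors in feature space. A neighbor term of this kind played no part in their theory, yet removing it cost 15.6 points of accuracy in their ablation. They ended by asking whether low dimensional models are universal, and on which tasks they fail.

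This question has since been studied mainly on the complete graph. Message passing with distances alone does not separate all clouds \cite{PC}, while networks that store a feature for each pair of points do \cite{DR,HAGD,Li}. Recently Dym, Amir, Dang and Morris \cite{DADM} proved that vector features at the nodes suffice to separate all clouds, and hence to approximate invariant functions. Their network sends $n^2$ messages per layer. The proof uses Leech's classification of balanced configurations \cite{Leech} and a computer check, and it leaves equivariant outputs open. For concrete architectures on sparse graphs, the guarantees we know of restrict the geometry. They cover generic clouds \cite{SD}, or locally regular clouds using high order \cite{HDPD}.

In this paper we answer the question for the sparse models that prompted it. For clouds of distinct points we prove the following.
\begin{itemize}
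\item Vector features with five nearest neighbors in feature space are universal, for invariant and for equivariant functions. Four neighbors are not enough.
\item With five neighbors, $O(\log n)$ layers and a constant number of channels separate any two non-congruent clouds. They also compute any equivariant function at any given cloud, and for this task the depth is optimal.
\item With global pooling alone, universality holds exactly when the tensor order is at least $\lfloor n/2\rfloor$, for $n\geq14$.
\end{itemize}
Thus the neighbor term lowers the required order from $\lfloor n/2\rfloor$ to one. Our proofs need no computer assistance. The all-pairs result of \cite{DADM} has constant depth and allows repeated points; we show that no fixed number of neighbors can handle repeated points.

Two earlier ideas are important for us. Repeatedly shrinking a point set by means of its closest pairs comes from congruence testing \cite{Atkinson,KR}. That balanced configurations are the obstacle for vector features was observed in \cite{DADM}. The new difficulty is that a node cannot choose whom to listen to. Nodes in symmetric positions are mapped to symmetric positions in feature space, where they can fill up each other's neighbor lists.

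\subsection{Preliminaries}
\paragraph{Tensor representations} Let $\T_\ell=(\RR^3)^{\otimes\ell}$, with $R\in O(3)$ acting as $R^{\otimes\ell}$. A \emph{feature space of order $K$} is a finite direct sum of copies of $\T_0,\dots,\T_K$. Its summands are its \emph{channels}. Order one means scalars and vectors.

\paragraph{Group actions} For $G\leq O(3)$ we write $G_x$ for the stabilizer of $x$, and $\Fix(G)$ for the subspace of $\RR^3$ fixed by $G$. We use standard facts about finite $G$. Its rotations form a cyclic, dihedral, tetrahedral, octahedral or icosahedral group. It has at most three orbits of rotation axes, at most three orbits of mirrors, and at most one axis of order six or more.

\section{Method}

\subsection{Setup}
Let $n\geq2$, and let $\Omega_n$ be the set of clouds $X=(x_1,\dots,x_n)\in\RR^{3\times n}$ with distinct points and zero mean. Centering accounts for translations. Two clouds are \emph{congruent} if they lie in one orbit of $O(3)\times S_n$. A \emph{target} is a continuous equivariant function $f:\Omega_n\to\T_r^n$, where $r\in\{0,1\}$ as in \cite{FBMD}. Invariant functions are the scalar targets whose $n$ entries agree. A family of networks is \emph{universal} on $\Omega_n$ if it approximates every target uniformly on every compact subset.

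\subsection{Equivariant layers}
A layer is given by four continuous $O(3)$-equivariant maps $q,\chi,\phi,\psi$ between feature spaces of order $K$. Let $V_j$ be the feature of node $j$. The map $q$ defines distances
\[
d_{ij}=\|q(V_i)-q(V_j)\|.
\]
Let $d_j^{(t)}$ be the $t$-th smallest of the numbers $d_{ij}$, $i\neq j$, with $d_j^{(t)}=\infty$ for $t\geq n$. Put
\[
w_{ij}=\min\bigl\{1,\max\{0,\,d_j^{(k+1)}-d_{ij}\}\bigr\}.
\]
The layer computes
\begin{equation}\label{eq:layer}
V_j^{out}=\psi\Bigl(V_j,\ \sum_i\chi(V_i),\ \sum_{i\neq j}w_{ij}\,\phi(V_j,V_i,w_{ij}),\ d_j^{(1)}\Bigr).
\end{equation}
As in the expanded model of \cite{FBMD}, it combines a pointwise term, a global sum and a sum over neighbors. For $k=0$ the last two arguments are omitted.

We say that $j$ \emph{hears} $i$ if $w_{ij}>0$. Equivalently, at most $k$ nodes other than $j$ lie within distance $d_{ij}$ of $j$. A node therefore receives at most $k$ messages. The weights fade out at ties, which makes the layer continuous and exactly equivariant.

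\subsection{Architecture}
For $K\geq1$, let $\N(K,k)$ be the set of finite compositions of layers \eqref{eq:layer}, applied to $V_j=x_j$. Our positive results for $\N(1,5)$ carry over to the usual ways of implementing such layers.

\paragraph{Neural node maps} A continuous equivariant map is a locally uniform limit of polynomial equivariant maps. In order one, these output linear combinations of the input vectors, and their coefficients and scalar outputs are polynomials in the input scalars and inner products \cite{Villar}. So $q,\chi,\phi,\psi$ can be approximated using MLPs on scalars and inner products. This preserves separation and universality. We do not bound the size of these MLPs.

\paragraph{Unweighted neighbors} Implementations usually sum over exactly $k'$ nearest nodes and break ties arbitrarily. For any $k'\geq6$, two such layers reproduce \eqref{eq:layer} with $k=5$, however ties are broken. The first sums $d_{ij},d_{ij}^2,\dots,d_{ij}^{k'}$ over the selected nodes. These power sums determine the $k'$ smallest distances continuously. The second layer uses the same $q$ and can now evaluate $w_{ij}$, and every node of positive weight is among those selected.

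\section{Theoretical properties}

\begin{theorem}\label{thm:five}
The family $\N(1,k)$ is universal on $\Omega_n$ for all $n$ if and only if $k\geq5$.
\end{theorem}

With $k\leq4$ the networks cannot even approximate a pair force on the 24 vertices of the snub cube. The positive direction follows from a quantitative statement.

\begin{theorem}\label{thm:log}
There is an absolute constant $c$ such that for all $k\geq5$ and $n\geq2$, the networks in $\N(1,k)$ with at most $c\log n$ layers and at most $c$ channels have the following properties.
\begin{itemize}
\item[(a)] Any two non-congruent clouds in $\Omega_n$ are separated by an invariant output of one of them.
\item[(b)] For every target $f$ and every $X\in\Omega_n$, one of them takes the value $f(X)$ at $X$.
\end{itemize}
For fixed $k$ the depth in (b) is optimal. There are clouds in $\Omega_n$ at which computing $f_j=\sum_i\langle x_i,x_j\rangle^2$, with error less than $2$ at every node, takes $\Omega(\log n)$ layers with any number of channels.
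\end{theorem}

Part (a) is completeness in the sense of \cite{DADM}. A uniform approximation combines finitely many of these networks, and their number depends on the target, the compact set and the accuracy. They can be run one after another, or as parallel heads of depth $O(\log n)$. The last statement gives a simple task on which low order is costly, since one pooling of the matrices $x_ix_i^T$ computes this $f$.

In the proof, the network maintains a few teams of nodes that carry partial frames. Whenever it can halve a team or enlarge its frames, it does so. This happens $O(\log n)$ times. The main step shows that when neither is possible, the teams are orbits of one finite group, which also preserves the part of the cloud lying in the spans of the frames. The teams then inform that part by doubling. An informed node moves in feature space onto an uninformed one and hands over its frame. A new team is drawn from the remaining nodes, and sixteen teams always suffice.

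Our last result determines what happens without neighbors.

\begin{theorem}\label{thm:pool}
For $n\geq14$, the family $\N(K,0)$ is universal on $\Omega_n$ if and only if $K\geq\lfloor n/2\rfloor$.
\end{theorem}

The lower bound holds for all depths, widths and nonlinearities. It covers both VN-PointNet \cite{VN} and the model of \cite{FBMD} without its neighbor term. It rests on the known fact that tensors of low order do not detect the orientation of a regular polygon \cite{Joshi,Cen}. The upper bound shows that no cloud is harder than a pair of such polygons.

\section{Conclusion and future work}
On clouds of distinct points, a dynamic graph with five neighbors gives vector features all the approximation power of high order tensors, at a logarithmic price in depth. Several questions remain. How many heads are needed to separate all clouds simultaneously? Do fewer neighbors suffice for scalar targets, or when tie-breaking is allowed to violate equivariance? Can the node maps be restricted to the particular ReLU of \cite{VN}?

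\begin{thebibliography}{99}\small
\bibitem{Atkinson} M. D. Atkinson. An optimal algorithm for geometrical congruence. \emph{J. Algorithms} 8, 1987.
\bibitem{Cen} J. Cen et al. Are high-degree representations really unnecessary in equivariant graph neural networks? \emph{NeurIPS}, 2024.
\bibitem{DR} V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barcel\'o. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. \emph{NeurIPS}, 2023.
\bibitem{DGS} P. Delsarte, J. M. Goethals, J. J. Seidel. Spherical codes and designs. \emph{Geom. Dedicata} 6, 1977.
\bibitem{VN} C. Deng et al. Vector Neurons: a general framework for SO(3)-equivariant networks. \emph{ICCV}, 2021.
\bibitem{DADM} N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
\bibitem{DM} N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. \emph{ICLR}, 2021.
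\bibitem{FBMD} B. Finkelshtein, C. Baskin, H. Maron, N. Dym. A simple and universal rotation equivariant point-cloud network. arXiv:2203.01216, 2022.
\bibitem{Frankel} T. Frankel. Manifolds with positive curvature. \emph{Pacific J. Math.} 11, 1961.
\bibitem{HAGD} S. Hordan, T. Amir, S. J. Gortler, N. Dym. Complete neural networks for complete Euclidean graphs. \emph{AAAI}, 2024.
\bibitem{HDPD} S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
\bibitem{Joshi} C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, P. Li\`o. On the expressive power of geometric graph neural networks. \emph{ICML}, 2023.
\bibitem{KR} H. Kim, G. Rote. Congruence testing of point sets in 4 dimensions. arXiv:1603.07269, 2016.
\bibitem{Leech} J. Leech. Equilibrium of sets of particles on a sphere. \emph{Math. Gaz.} 41, 1957.
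\bibitem{Li} Z. Li, X. Wang, S. Kang, M. Zhang. On the completeness of invariant geometric deep learning models. \emph{ICLR}, 2025.
\bibitem{PC} S. N. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136, 2022.
\bibitem{SD} Y. Sverdlov, N. Dym. On the expressive power of sparse geometric MPNNs. \emph{ICLR}, 2025.
\bibitem{Villar} S. Villar et al. Scalars are universal: equivariant machine learning, structured like classical physics. \emph{NeurIPS}, 2021.
\bibitem{DGCNN} Y. Wang et al. Dynamic graph CNN for learning on point clouds. \emph{ACM Trans. Graph.} 38, 2019.
\end{thebibliography}

\appendix

\section{Equivariance proofs}

The numbers $d_{ij}$ are unchanged by $O(3)$ and are relabeled by $S_n$, and order statistics are continuous. Hence every network in $\N(K,k)$ is continuous and equivariant. The next lemma lets us design a layer by prescribing it on finitely many inputs.

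\begin{lemma}\label{lem:extend}
An equivariant map from a finite union of $O(3)$-orbits in one feature space to another feature space has a continuous equivariant extension to the whole space.
\end{lemma}
\begin{proof}
The map is continuous on a compact set. Take a continuous extension $F$, and average $g^{-1}F(gv)$ over $g\in O(3)$.
\end{proof}

\begin{lemma}\label{lem:criterion}
Suppose that $\N(K,k)$ has properties (a) and (b) of Theorem~\ref{thm:log}, with no bound on size. Then it is universal on $\Omega_n$.
\end{lemma}
\begin{proof}
Networks can be run one after another, keeping $x_j$ and earlier outputs in spare channels. So the family is closed under sums and under multiplication by invariant networks. Let $D\subset\Omega_n$ be compact; we may assume it is invariant. By (a) and the Stone--Weierstrass theorem, invariant networks are dense in the continuous invariant functions on $D$. By (b), $D$ is covered by finitely many invariant open sets $U_t$, on each of which some network $N_t$ is within $\epsilon$ of $f$. Take an invariant partition of unity $\lambda_t$ subordinate to this cover. Then $\sum_t\lambda_tN_t$ is within $\epsilon$ of $f$, and each $\lambda_t$ can be approximated by an invariant network.
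\end{proof}

\section{Closest pairs on the sphere}

Write $\angle(p,p')$ for distance on $S^2$. For a finite set $P\subset S^2$ with $|P|\geq2$, let $\delta=\delta(P)$ be its least distance. If $\delta=\pi$, then $P$ is an antipodal pair. Otherwise the \emph{contact graph} of $P$ joins the pairs at distance $\delta$ by shortest arcs. The first lemma is classical.

\begin{lemma}\label{lem:five}
Contact arcs meet only at endpoints. Two arcs at a point form an angle of at least $\alpha>60^\circ$, where $\cos\alpha=\cos\delta/(1+\cos\delta)$, with equality exactly when their other ends are in contact. In particular, all degrees are at most five.
\end{lemma}
\begin{proof}
No point of $P$ is interior to an arc. If $p_1p_2$ crossed $p_3p_4$, the triangle inequality would give $\angle(p_1,p_3)+\angle(p_2,p_4)<2\delta$. For arcs at angle $\theta$, the law of cosines gives $\cos^2\delta+\sin^2\delta\cos\theta\leq\cos\delta$.
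\end{proof}

Call $P$ \emph{braced} if $\delta<\pi$ and there is no point of $P$ at which the directions of the contact arcs lie in an open half-plane. The next proof adapts Frankel's argument on intersections in positive curvature \cite{Frankel}.

\begin{lemma}\label{lem:connected}
A braced set has a connected contact graph.
\end{lemma}
\begin{proof}
View two components as disjoint unions of arcs. Let $p_1,p_2$ be closest points on them, at distance $D\in(0,\pi)$, and let $\nu$ be a unit vector orthogonal to both. No arc leaves $p_i$ at an acute angle to the direction of the other point. The arc directions at $p_i$ do not lie in an open half-plane, so they include $\pm\nu$. Thus the components contain the points $p_i\cos t+\nu\sin t$ for small $t>0$. Their inner product is $\cos^2t\cos D+\sin^2t>\cos D$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $s\in\{2,3\}$, and let $L\leq O(3)$ be the pointwise stabilizer of $\RR^s\subseteq\RR^3$. If a finite group $H\leq O(3)$ properly contains $L$, there is a unit vector $u\in\RR^s$ with $H_u=L$ such that $Hu$ is braced or is an antipodal pair.
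\end{lemma}
\begin{proof}
Choose $u$ to maximize $\Delta(u)=\min_{h\in H\setminus L}\angle(u,hu)$. The maximum is positive, so $H_u=L$ and $\delta(Hu)=\Delta(u)$. Suppose $\Delta(u)<\pi$. For each $h$ attaining the minimum, let $t_h$ be the direction from $u$ to $hu$. Note that $h^{-1}$ attains it too. If $Hu$ is not braced, some tangent vector $v$ at $u$ has $\langle t_h,v\rangle<0$ for all these $h$. The directions are permuted by $L$, so after averaging over $L$ we may assume $v\in\RR^s$. The derivative of $\angle(u,hu)$ along $v$ is $-\langle t_h+t_{h^{-1}},v\rangle>0$. This contradicts maximality.
\end{proof}

A \emph{polygon} will mean the vertex set of a regular polygon, with at least three vertices, on a great circle. A \emph{solid} is the vertex set of a Platonic solid, the cuboctahedron or the icosidodecahedron. The following is a variant of Leech's classification \cite{Leech} in which only closest pairs are balanced.

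\begin{lemma}\label{lem:list}
Suppose that $\delta(P)<\pi$, all points have the same contact degree $m$, and the unit directions of the arcs sum to zero at every point. Then $P$ is a polygon or a solid. It is determined up to congruence by $|P|$ and $m$.
\end{lemma}
\begin{proof}
The graph is planar and connected, and $2\leq m\leq5$. If $m=2$, arcs continue straight and $P$ is a polygon. If $m=3$, all angles are $120^\circ$, so the faces are congruent regular spherical polygons. A regular spherical polygon with angle at most $120^\circ$ has at most five sides. This gives the tetrahedron, cube and dodecahedron.

If $m=4$, the directions at each point form two opposite pairs. Euler's formula gives a triangular face, and at its vertices the angles are $\alpha,\pi-\alpha,\alpha,\pi-\alpha$. Both angles $\alpha$ close up to triangles, so all four neighbors have the same angles. By connectedness all points do. Each arc thus separates a triangle from a regular face with angle $\pi-\alpha<120^\circ$. This gives the octahedron, cuboctahedron and icosidodecahedron.

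If $m=5$, Euler's formula reads $\sum_p(-3/2+\sum_{F\ni p}1/|F|)=2$, where $F$ runs over faces. So some point lies on four triangles. Balance there gives $\sum_{t=0}^4e^{\mathrm{i}t\alpha}=0$, hence $\alpha=72^\circ$. All angles are at least $\alpha$, so all equal $\alpha$, and $P$ is the icosahedron. The last claim is read off the list.
\end{proof}

Every point of $S^2$ is at distance less than $\delta(P)$ from a solid $P$. Indeed, the center of a face and a side span a triangle with apex angle at least $72^\circ$ and base angles at most $60^\circ$, so the circumradius is smaller than the side.

Call $p\in S^2\setminus P$ \emph{centered} for $P$ if the sum of its nearest points in $P$ is a multiple of $p$. These nearest points are the vertices of a face, of some dimension, of the convex hull. Hence the centered points are:
\begin{itemize}
\item for a solid, the centers of its edges and faces;
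\item for a polygon, its edge midpoints and its two poles;
\item for an antipodal pair, the points orthogonal to it.
\end{itemize}

\section{Expressive power proofs}

We prove Theorem~\ref{thm:log}(a) and (b). By Lemma~\ref{lem:criterion}, this gives the positive half of Theorem~\ref{thm:five}.

\subsection{Teams}
Fix $k\geq5$ and $X,Y\in\Omega_n$, possibly equal. We build one network and follow it on both clouds. A \emph{node} is any of the $2n$ nodes, and nodes of different clouds never interact. Only finitely many feature values occur, so by Lemma~\ref{lem:extend} each layer may follow any equivariant rule.

The feature of node $j$ consists of its position $x_j$, a scalar \emph{color}, and a \emph{frame}: an orthonormal tuple of at most three vectors, padded with zeros. Let $S_j$ be the span of the frame. The map $q$ has one vector channel, which \emph{places} a node at a point of $\RR^3$, and one scalar channel, which sends unwanted nodes far away. Nodes not mentioned in a placement are sent away.

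The \emph{type} of $i$ as seen from $j$ is the $O(3)$-orbit of $(V_j,V_i)$. It determines $d_{ij}$, so $j$ hears all or none of the nodes of a type. Letting $\phi$ divide by $w_{ij}$, a node can count the nodes of a chosen type that it hears. It can also sum over them any vectors that depend equivariantly on $(V_j,V_i)$. In addition it learns its nearest distance and can read global sums.

A \emph{team of rank $s\geq1$} is a color class whose nodes have the same nonzero norm and have frames of length $s$ beginning with $x_j/\|x_j\|$. Within one cloud these first vectors are distinct. When we place a team node $a$ at $p\in S_a$, every node of its team goes to the point that has the same coordinates in its own frame. The same convention applies when $a$ sends a vector of $S_a$.

If a team ever has different sizes in the two clouds, a global count separates $X$ from $Y$ and we stop. We assume from now on that the sizes agree.

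A team $A$ is \emph{stable} if two further layers can compute neither a scalar that is nonconstant on $A$, nor vectors $v_a$ with $v_a\notin S_a$ for some $a\in A$. Here $A$ includes its nodes in both clouds. We allow these layers a fixed number of channels, large enough for the tests used below.

An unstable team can be \emph{refined} in two layers. If a nonconstant scalar can be computed, keep its smallest level set and release the other nodes. Otherwise the distance from $v_a$ to $S_a$ is a positive constant, and every node extends its frame by Gram--Schmidt. A team is refined at most $\log_2n+2$ times.

\subsection{Stable teams are orbits}

\begin{lemma}\label{lem:main}
Consider a nonempty family of stable teams, in which different teams of rank one have no line $S_a$ in common. After applying an orthogonal map to $Y$, there is a finite group $G\leq O(3)$ such that:
\begin{itemize}
\item[(i)] the frames of each team form a single $G$-orbit, the same in both clouds;
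\item[(ii)] $S_a=\Fix(G_{x_a})$ for every team node $a$;
\item[(iii)] if $\Lambda$ is the union of these spaces $S_a$, then $X\cap\Lambda=Y\cap\Lambda$, and this set is $G$-invariant.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: one team of rank one.} Let $P\subset S^2$ be its set of directions in one cloud. If $|P|\geq2$, place the nodes at their directions. By stability all have the same nearest distance, and by Lemma~\ref{lem:five} each hears its nearest nodes. Their number is constant, and their sum is parallel to the listener. By Lemma~\ref{lem:list}, $P$ is a point, an antipodal pair, a polygon or a solid, and the sets for the two clouds are congruent.

\medskip\noindent
\textbf{Step 2: one team $A$ of rank $s\geq2$.} A \emph{completion} of a node is a matrix $g\in O(3)$ whose first $s$ columns are its frame. The completions of a node form a coset $gL$, with $L$ as in Lemma~\ref{lem:spread}. We claim:
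\begin{quote}
$(*)$ Suppose a node of $A$ with completion $g$ hears a node with feature $V$. Then for every completion $g'$ of every $a'\in A$, the cloud of $a'$ has a node with feature $g'g^{-1}V$.
\end{quote}
By stability $a'$ hears a node of the same type, which proves this for one completion of $a'$. If it failed for the other, then $s=2$, and $a'$ would hear exactly one node of this type, with a feature not fixed by the reflection in $S_{a'}$. Copying that feature would give $a'$ a vector outside $S_{a'}$. This proves $(*)$.

Let $\tilde A_X,\tilde A_Y$ be the sets of completions in the two clouds, and put
\[
H=\{h\in O(3):\tilde A_Xh=\tilde A_X,\ \tilde A_Yh=\tilde A_Y\}.
\]
This finite group contains $L$. By $(*)$, if a node with completion $g$ hears a teammate with completion $gh$, then $h\in H$. So under any placement, a node hears only teammates in its own coset $gH$.

Suppose $\tilde A_X$ contains two cosets. Place the node with completion $g$ at $gu$, for a unit vector $u\in\RR^s$. For generic $u$ this placement is injective. If $H=L$, take such a $u$; then any two nodes belong to different cosets. Otherwise take $u$ from Lemma~\ref{lem:spread}. Each coset occupies a congruent copy of $Hu$, and two of the copies come within distance $\delta(Hu)$ of each other. This is clear for antipodal pairs and follows from Lemma~\ref{lem:connected} for braced sets. Thus some closest pair lies in different cosets. If its distance is zero, perturb $u$ slightly to make the placement injective; every closest pair then lies in different cosets. In all cases the nodes of such a pair hear each other, by Lemma~\ref{lem:five}. This is a contradiction.

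So $\tilde A_X=gH$, and $\tilde A_Y$ is a single coset too. Transform $Y$ so that $\tilde A_Y=\tilde A_X$, and put $G=gHg^{-1}$. Then $\tilde A_X=Gg$, and (i) and (ii) hold for $A$. Now $(*)$ says:
\begin{quote}
$(**)$ If a node of $A$ hears a node with feature $V$, then both clouds contain nodes with all the features in $GV$.
\end{quote}

\noindent
\textbf{Step 3: families with a team $A$ of rank at least two.} Take $G$ and the alignment of $Y$ from Step 2.

\emph{(a) Another team $B$ of rank at least two.} By Step 2, its completions in $X$ form one orbit of a finite group $G'$. Choose $a\in A$ and $b\in B$ in $X$, and a unit vector $p\in S_a\cap S_b$. Place $a$ and $b$ at unit vectors of $S_a$ and $S_b$, both at the same small distance $\epsilon$ from $p$. Choose them generically, so that the placement is injective on each team.

The nodes placed near $p$ all lie on the circle of radius $\epsilon$ about $p$. Those of $A$ form one or two regular $m$-gons, where $m\geq1$ is the number of rotations in $G_p$. Take a closest pair $a'\in A$, $b'\in B$ on this circle. Their angle about $p$ is at most $\pi/m$. Within this distance of $a'$ there are at most two other nodes of $A$ and at most two nodes of $B$. So $a'$ hears $b'$, and $(**)$ gives $G\subseteq G'$. Exchanging the teams gives $G'\subseteq G$. By $(**)$ and equality of sizes, $B$ has the same frames in $Y$ as in $X$. Thus (i), (ii) and $(**)$ hold for $B$.

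\emph{(b) A node $j$ with $0\neq x_j\in S_a$ for some $a\in A$.} We show that both clouds have nodes of the color of $j$ at all points of $Gx_j$. By (a), the argument applies to every team of rank at least two. We may assume $j\notin A$, and that $a$ is in the cloud of $j$. Place all nodes outside $A$ at their own positions. Let $m$ be the number of rotations in $G_{x_j}$.

If $m\leq5$, place $a$ at $x_j+v$, where $v\in S_a$ is small, nonzero and orthogonal to $x_j$. Near $x_j$ we then find $j$ and one or two regular $m$-gons centered at it. Within distance $\|v\|$ of $a$ lie $j$, no other vertex of its own $m$-gon, and at most two vertices of the other. So $a$ hears $j$, and $(**)$ applies.

If $m\geq6$, then $Gx_j\subseteq\{\pm x_j\}$. Place $a$ at $x_j$. The nodes outside $A$ that lie in $Gx_j$ recognize themselves, because their nearest distance is zero. A second layer counts those with the color of $j$ and sums their positions. Since $A$ is stable, the count is the same in both clouds. Moreover, the sum lies in the span of every frame of $A$ and has constant coordinates, so it is fixed by $G$. If $|Gx_j|=2$, the sum must vanish and the count is two. In either case the claim follows.

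\emph{(c) A team $B$ of rank one with $x_b\in S_a$ for some $b\in B$, $a\in A$.} By (b), its positions include $Gx_b$ in both clouds. Place $B$ at its own positions and $a$ at $x_b$. Then $b$ has nearest distance zero, so all of $B$ does. Hence the positions are exactly $Gx_b$.

For (ii), we need a nontrivial rotation in $G_{x_b}$. If there is none, then $|G_{x_b}|\leq2$, and $\Fix(G_{x_b})\subseteq S_a$ contains a vector $v\notin S_b$. Let $a$ send $v$. At most two nodes of $A$ are placed at $x_b$, and each sends $v$. So $b$ obtains $v$, contrary to stability.

\emph{(d) A team $B$ of rank one that avoids all $S_a$, $a\in A$.} Then $A$ has rank two. By (i) and (ii) its planes are mirrors of $G$ and are permuted by $G$. So they are the mirrors of a reflection subgroup of $G$. This subgroup permutes transitively the chambers into which they cut $S^2$.

Let $P$ be the direction set of $B$ in either cloud. It is not a single point, since a global sum would give that point to $A$. Let $r$ be the distance from $P$ to the mirrors. Then $r<\delta(P)$: this is clear for an antipodal pair, and otherwise some contact arc crosses a mirror. Let $r=\angle(p,u)$, where $p$ is the direction of $b\in B$ and $u\in S_a$.

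Place $B$ at $P$, and place $a$ at a generic unit vector of $S_a$ near $u$. The nodes nearest to $b$ belong to $A$. Two nodes $\gamma a,\gamma'a$ are tied only if $\gamma^{-1}p$ and $\gamma'^{-1}p$ have the same projection to $S_a$, that is, are equal or are mirror images in $S_a$. So the nearest nodes form one $G_p$-orbit. Suppose $G_p$ has no nontrivial rotation. Then this orbit has at most two nodes, and $b$ hears them. The vectors of $b$ and of such a node span $\RR^3$, so the message can be any $v\in\Fix(G_p)$, the same for both nodes. This contradicts stability.

Hence a nontrivial rotation about $p$ preserves the chamber of $p$. A chamber is a hemisphere, a lune, or a triangle with angles $\pi/m_1,\pi/m_2,\pi/m_3$, and such a triangle has a rotational symmetry only if it is an octant. So $p$ is the center of a hemisphere, lune or octant. The center is the unique point of the chamber farthest from the mirrors. By minimality of $r$, all points of $P$ are chamber centers.

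For hemispheres, $P$ consists of both centers. In the other cases place $a$ exactly at $u$. Distinct points of $Gu$ are more than $r$ apart. For lunes they are at least $2r$ apart, and for octants they are at least $60^\circ$ apart while $r<36^\circ$. The point $u$ lies on only one of our mirrors, so $|G_u|\leq4$, and at most two nodes of $A$ are placed there. Only two chamber centers are within distance $r$ of $u$. Thus $a$ hears $b$, and by $(**)$ the set $P$ contains all chamber centers. This proves (i) and (ii) for $B$.

\medskip\noindent
\textbf{Step 4: families in which all teams have rank one.} If some team has a single direction, a global sum gives it to all nodes. By stability and the hypothesis on lines, there is no other team. Align the two directions, and let $G$ be generated by the half-turn about them.

Otherwise let $P,Q$ be the direction sets of two teams in one cloud, and let $r>0$ be the distance between them. We claim:
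\begin{quote}
$(\dagger)$ If $r<\delta(Q)$, then in both clouds every point of $Q$ is at distance $r$ from $P$ and is centered for $P$.
\end{quote}
Place both teams at their directions. One node of the second team has nearest distance $r$, so all do, and their nearest nodes lie in $P$. If there are at most five, they are heard, and stability makes the listener centered. There are more than five only at a pole of a polygon, which is centered too.

\emph{Some team is a solid.} Let $P$ be a solid, chosen to be a tetrahedron if possible. Align it in the two clouds, and let $G$ be its symmetry group. For any other team $Q$ we have $r<\delta(P)$. By $(\dagger)$, all points of $P$ are centered for $Q$ at the same distance. They are not coplanar, so $Q$ is also a solid, and $r<\delta(Q)$. By $(\dagger)$ again, $Q$ consists of centers of cells (edges or faces) of $P$ of circumradius $r$. Call these cells \emph{chosen}.

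At each vertex of $P$, the directions to the centers of the chosen cells sum to zero. Their number is positive and, by stability, constant. A vertex lies on two, three, four or five cells of circumradius $r$. Two, three or five such cells are equally spaced, and no proper nonempty subset of their directions sums to zero. Four such cells form two opposite pairs. So either all these cells are chosen, or exactly one opposite pair out of four is chosen at every vertex.

The second option is impossible. For edges it would cover $P$ by disjoint great circles. For faces it would make $P$ an octahedron and $Q$ a tetrahedron, contrary to the choice of $P$. So in both clouds $Q$ consists of all centers of cells of circumradius $r$, which form one $G$-orbit. They lie on rotation axes, except for the 24 edges of the cuboctahedron and the 60 edges of the icosidodecahedron. No solid has 24 or 60 vertices, so (i) and (ii) hold.

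\emph{No team is a solid, but some team is a polygon.} Let $P$ be a polygon with the most vertices. Align it, and let $G$ be its symmetry group in $O(3)$. Any other team $Q$ has $r<\delta(Q)$. This is clear for an antipodal pair, and for a polygon on the same circle. For a polygon on another circle, the two circles meet, and $r<(\delta(P)+\delta(Q))/2\leq\delta(Q)$. By $(\dagger)$, $Q$ is the pair of poles or consists of edge midpoints of $P$. In the second case $r<\delta(P)$, so all vertices of $P$ are centered for $Q$, and $Q$ contains all midpoints. Again (i) and (ii) hold.

\emph{All teams are antipodal pairs.} By $(\dagger)$ they are mutually orthogonal. Align them, and let $G$ be the group of sign changes in an orthonormal basis adapted to them.

\medskip\noindent
\textbf{Step 5: proof of (iii).} Step 3(b) covers the nonzero points in spaces $S_a$ of dimension two or three. Suppose $0\neq x_j\in S_b$, where $b$ belongs to a team $B$ of rank one and $j\notin B$. Place $b$ at $x_j$, and place the nodes outside $B$ at their own positions. One node of $B$ has nearest distance zero, so all do. Hence both clouds contain $Gx_j$. Finally, a global count shows that the origin lies in both clouds or in neither.
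\end{proof}

\subsection{Spreading the frames}

\begin{lemma}\label{lem:broadcast}
In the situation of Lemma~\ref{lem:main}, $O(\log n)$ layers with a bounded number of channels give each node with $x_j\in\Lambda$ a label naming its orbit $Gx_j$ and an orthonormal basis of $F_j=\Fix(G_{x_j})$. The bases are $G$-equivariant, and all other nodes remain unlabeled.
\end{lemma}
\begin{proof}
Call an orbit \emph{served} once it has these data. The teams are served already. For $x_j\neq0$, the space $F_j$ is an axis, a mirror or $\RR^3$, so these spaces fall into at most seven $G$-orbits. We treat them one at a time. Fix such a space $F$, and consider the orbits in $X\cap\Lambda$ that contain a point $x$ with $\Fix(G_x)=F$. For each of these points, $G_x$ is the pointwise stabilizer of $F$ in $G$.

If none of these orbits is served, choose one such $x$ and a team node $a$ with $x\in S_a$. By (ii), $F\subseteq S_a$. Place $a$ at $x$, and place the nodes outside its team at their own positions. The nodes in $Gx$ recognize themselves by nearest distance zero. If $F$ is a line, they use their own directions as bases. Otherwise $|G_x|\leq2$. The node at $x$ then hears its at most two visitors, which send the same basis of $F$.

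Now assign different unserved orbits to the served ones, as far as possible. For each assignment, take a served node whose basis spans $F$, and place it at a point $x$ of the unserved orbit with $\Fix(G_x)=F$. The other nodes of the served orbit use the same coordinates in their own bases. Unserved nodes stay at their own positions. Since the stabilizers agree, each point of $Gx$ receives exactly one visitor, which passes on its basis and the name of $Gx$. The number of served orbits doubles in each layer until all are served.

A node at the origin needs a basis of $\Fix(G)$. This space lies in every $S_a$, so all nodes of a team can contribute the same basis to a global sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(a) and (b)]
Start with one team, consisting of the nodes of some nonzero norm, and repeat the following. Refine teams until all are stable, and then apply Lemma~\ref{lem:broadcast}. If some nodes remain unlabeled, those of one norm form a new team of rank one, and the auxiliary labels and bases are erased. A new team lies outside $\Lambda$, and teams never gain nodes, so the hypothesis on lines in Lemma~\ref{lem:main} always holds.

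At most sixteen teams are created. To see this, suppose that sixteen teams have been created and made stable. If one has rank three, then $\Lambda=\RR^3$ and the process ends. Otherwise divide them, in order of creation, into four blocks of four. Whenever all teams are stable, those of rank one occupy different orbits of rotation axes, so there are at most three of them. Hence each block contains a team that reached rank two before the next block began. The nodes of later blocks avoid its planes. In the end, these four teams occupy four different orbits of mirrors of one finite group, which is impossible.

The process therefore uses $O(\log n)$ layers and a bounded number of channels. If it ends without separating the clouds, all nodes are labeled, and (iii) shows that $X$ and $Y$ are congruent. This proves (a).

For (b), take $Y=X$. At the end $G$ preserves $X$. By equivariance, a scalar $f_j(X)$ depends only on the label of $j$. A vector $f_j(X)$ lies in $F_j$, and its coordinates in the basis held by $j$ depend only on the label. One more layer outputs it.
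\end{proof}

\subsection{Networks without neighbors}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
\emph{Necessity.} Let $K<m=\lfloor n/2\rfloor$. A tensor of order at most $K$ that is fixed by a rotation of order greater than $K$ is fixed by all rotations about the same axis. Let $X_\theta$ consist of two concentric coplanar regular $m$-gons of radii $1$ and $2$, the second turned by $\theta$. Add the origin if $n$ is odd.

We claim that in every layer $V_j=h(x_j)$, where $h$ commutes with rotations about the axis and does not depend on $\theta$. Indeed, if this holds in one layer, the sum of $\chi(V_j)$ over each $m$-gon is fixed by all these rotations. So the global sum does not depend on $\theta$, and the claim holds in the next layer. Thus no invariant output separates the non-congruent clouds $X_0$ and $X_{\pi/m}$.

\emph{Sufficiency.} Now $K\geq7$ and $n\leq2K+1$. We verify the hypotheses of Lemma~\ref{lem:criterion}. Suppose no invariant network separates $X$ and $Y$, where we allow $Y=X$. For every finite tuple $T$ of global sums computed by networks, $T(Y)$ lies in the orbit of $T(X)$. By compactness of $O(3)$, we may transform $Y$ so that all global sums agree.

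Let $G$ be their common stabilizer. Closed subgroups of $O(3)$ satisfy the descending chain condition, so $G$ is the stabilizer of one finite tuple $T(X)$. Let $h$ be any $G$-equivariant map from $G(X\cup Y)$ to a feature space of order $K$. The rule $(gT(X),gx)\mapsto gh(x)$ is well defined and $O(3)$-equivariant. By Lemma~\ref{lem:extend}, a network computes $h$ at every node of both clouds. Therefore
\begin{equation}\label{eq:pool}
\sum_jh(x_j)=\sum_jh(y_j),\quad\text{and this sum is fixed by }G.
\end{equation}
It remains to show that $X$ and $Y$ are congruent, and that for every target $f$ the assignment $x_j\mapsto f_j(X)$ extends to such an $h$.

\emph{Case 1: $G\supseteq SO(3)$.} Apply \eqref{eq:pool} to $x^{\otimes\ell}$, $\ell\leq K$, restricted to an occupied sphere. The points on that sphere form a spherical $K$-design. By \cite{DGS}, such a design has at least $(e+1)^2$ points if $K=2e$, and at least $(e+1)(e+2)$ points if $K=2e+1$. Both exceed $2K+1$, so this case does not occur.

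\emph{Case 2: $G$ is finite.} Its rotations have order at most $K$. So the traces $t$ of its nontrivial rotations take at most $\max\{4,\lceil K/2\rceil\}\leq K-3$ values. As in the Burnside--Brauer theorem, consider
\[
(1+\det g)\prod_t(\tr g-t).
\]
This polynomial has degree at most $K$ and vanishes on $G$ except at the identity. It can be written as $\langle\beta,g\xi\rangle$, with $\beta,\xi$ in a feature space of order $K$. Hence the vectors $g\xi$, $g\in G$, are linearly independent. For a point $x$, put $h(y)=\sum_{g\in G:\,gx=y}g\xi$. Its values on $Gx$ are linearly independent, and it vanishes elsewhere. By \eqref{eq:pool}, both clouds contain $Gx$ or both avoid it. So $X=Y$ as sets, and $G$ preserves $X$. Both required conclusions follow.

\emph{Case 3: the identity component of $G$ consists of the rotations about an axis.} Write points as $(\zeta,z)\in\mathbb{C}\times\RR$. Suppose a ring $\{|\zeta|=a,\ |z|=b\}$ with $a>0$ contains $N>0$ points of $X$. Applying \eqref{eq:pool} to tensor powers on the ring gives
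\[
\sum\zeta_j^\ell=0\quad(1\leq\ell\leq K),\qquad \sum z_j\zeta_j^\ell=0\quad(1\leq\ell\leq K-1).
\]
By Newton's identities, the elementary symmetric functions $e_1,\dots,e_K$ of the unit numbers $\zeta_j/a$ vanish. So $N>K$, and only one ring is occupied. Since $e_{N-\ell}=e_N\overline{e_\ell}$ and $N\leq2K+1$, all of $e_1,\dots,e_{N-1}$ vanish. Thus the $\zeta_j$ form a regular $N$-gon.

The heights $z_j=\pm b$, as a function on $\mathbb{Z}/N$, have no Fourier coefficients at frequencies $1\leq|\ell|<K$. They are therefore constant if $N<2K$, and constant or alternating if $N=2K$. If $N=2K+1$, they have the form $c+c'\cos(2\pi Kj/N+\theta)$, which takes more than two values unless $c'=0$. So the points off the axis, if any, form a regular $N$-gon or an antiprism.

The same holds for $Y$. By \eqref{eq:pool}, the clouds have equal counts and equal sums of heights on every ring, including the rings with $a=0$. Hence $Y=RX$ as sets, for a rotation $R$ about the axis.

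Finally, let $\gamma\in G$ and $\gamma x_i=x_j$. We must show that $\gamma f_i(X)=f_j(X)$. The cloud $\gamma X$ has the same global sums as $X$, so $\gamma X=RX$ for some such $R$. If $x_j$ is off the axis, then $RX$ and $X$ share this vertex. They are then equal, and $\gamma$ is a symmetry of $X$. If $x_j$ is on the axis, the symmetry $R^{-1}\gamma$ gives $\gamma f_i(X)=Rf_j(X)$. Since $X$ has a nontrivial rotational symmetry about the axis, $f_j(X)$ is a scalar or a vector along the axis, and $R$ fixes it.
\end{proof}

\subsection{Lower bounds for vector features}

\begin{proof}[Proof that Theorem~\ref{thm:five} requires $k\geq5$]
Let $X$ be the vertex set of the snub cube. Its rotations act transitively, and every vertex has five nearest neighbors. Let $k\leq4$. We claim that in every layer each scalar channel is constant, and each vector channel equals $\lambda x_j$ with $\lambda$ independent of $j$.

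If this holds in one layer, then $d_{ij}$ is a fixed multiple of $\|x_i-x_j\|$. So $d_j^{(k+1)}=d_j^{(1)}$, and all weights vanish. The vector channels of the global sum vanish too. The arguments of $\psi$ are thus fixed by all rotations about $x_j$, and the claim holds in the next layer.

Now let $f_j=\sum_i\eta(\|x_i-x_j\|)(x_i-x_j)$, where $\eta$ is a continuous bump around the edge length. The snub cube is not on the list of Lemma~\ref{lem:list}, so $f_j(X)$ is not parallel to $x_j$. Hence $f$ cannot be approximated.
\end{proof}

The same argument, applied to antiprisms with equilateral sides, shows that $k\leq3$ fails for every even $n\geq8$.

\begin{proof}[Proof of the depth bound in Theorem~\ref{thm:log}]
Let $X$ consist of a regular $m$-gon on the unit circle, with $m$ even, the two points $(\pm2,0,0)$ in its plane, and the origin if $n$ is odd. Since $X=-X$, the vector channels of all global sums vanish. We show by induction that after $t$ layers all but $3(ck)^t$ nodes are \emph{ordinary}, for an absolute constant $c$. This means that they are vertices of the $m$-gon, with common scalars and with vectors $\lambda_1x_j,\lambda_2x_j,\dots$ for common coefficients.

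If all vertices were ordinary, $q$ would map the $m$-gon to a scaled copy of itself, possibly a point. Let $\rho$ be the $(k+1)$-st nearest distance in that copy. Consider an ordinary node whose $k+1$ neighbors on each side are ordinary, and which has no exceptional node at distance less than $\rho$ in feature space. It receives the same distances and messages as in the ordinary $m$-gon alone. These are symmetric under the half-turn about $x_j$, so all such nodes stay ordinary. An open ball of radius $\rho$ contains $O(k)$ vertices of the copy, so each exceptional node spoils $O(k)$ others. This completes the induction.

At the vertex with angle $\theta_j$, the target equals $m/2+8\cos^2\theta_j$. About a third of the vertices have $\cos^2\theta_j\geq3/4$, and about a third have $\cos^2\theta_j\leq1/4$. For the error to be less than $2$, one of these two sets must contain no ordinary node. So $3(ck)^t=\Omega(n)$.
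\end{proof}

\paragraph{Repeated points} The restriction to distinct points cannot be dropped for fixed $k$ and $K$. Take the two $m$-gons from the proof of Theorem~\ref{thm:pool}, with $m>K$, and repeat every point $k+2$ times. Copies of a point always have equal features, so all weights and nearest distances vanish. The network then acts as one without neighbors, and it cannot detect the angle between the two $m$-gons.

\end{document}
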